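\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HK}{\mathcal{H}(K)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\MMD}{\mathrm{MMD}}

\title{The Sharp Patch Length for Scoring Generators\\ with a Noisy Latent State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A patched scoring rule compares a generator with the data only on short windows, so it cannot see long-range dependence directly. We determine how much it sees indirectly. Suppose that the data and the generator are both functions of time-homogeneous Markov chains, each with transition probabilities dominated by a measure of mass $K$. This covers recurrent networks and partially observed dynamical systems with a bounded update map and additive Gaussian state noise. We prove that patches of length $\Theta(K\log L/\log\log L)$ are necessary and sufficient to determine the joint law of $L$ steps to within $1/4$ in total variation, for $K\ge12$ and $L\ge K^2$. The state spaces may be infinite, and no mixing, observability or smoothness is assumed. The conclusion is H\"older stable under errors in the patch law, with an exponent of optimal order $1/K$. For stationary bounded data with summable maximal correlations and a well-specified model, minimizing a patched Kernel Score then learns the law, blurred at the kernel bandwidth, up to a horizon polynomial in the sample size. For one-dimensional convolutional generators with shared weights, a fixed receptive field and a fixed finite output alphabet, the worst per-site error left by patches of length $R$ is $R^{-\Theta(R)}$. Without shared weights it is of order $1/R$.
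\end{abstract}

\section{Introduction}

A generative network can be trained for probabilistic forecasting without a critic, by minimizing a Scoring Rule (SR) that is estimated from its draws. \citet{pacchiardi} developed this approach for dependent data. For large outputs they introduced \emph{patched} SRs, which add up a score over small windows, and these gave their best probabilistic weather forecasts. They noted that a patched SR ignores long-range dependence and so is not strictly proper, and they added a global score to compensate. They left scores for the temporal coherence of several forecast steps to future work.

Both points lead to one question. A generator is scored on windows of length $R$ and then run for $L\gg R$ steps. How large must $R$ be for the whole run to have the right law?

If both processes are Markov, $R=2$ is enough. The difficulty comes from hidden state: the data show only part of a physical system, and a recurrent generator has a memory of its own. With finitely many hidden states, a dimension count shows that long enough windows determine the law \citep{blackwell,gilbert,paz}. That count gives nothing for a continuous state, or when the window laws agree only approximately. Quantitative results commonly assume that the state can be recovered from the observations \citep{hsu,golowich}, or that it is quickly forgotten. Neither is easy to check for a trained network, and quick forgetting fails for systems with persistent regimes.

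We show that noise in the state is enough. Our one assumption is an \emph{upper} bound on the transition probabilities, summarized by a number $K$. It allows the state to retain information for an arbitrarily long time. Our contributions are the following.
\begin{itemize}
\item If two such processes agree on patches of length $R\ge512K$, their laws on $L$ steps differ in total variation by at most $24KL\,m^{-m/2}$, where $m=\lfloor R/(512K)\rfloor$. A construction shows that the resulting patch length, of order $K\log L/\log\log L$, is optimal up to absolute constants when $K\ge12$ and $L\ge K^2$.
\item We prove a H\"older inequality for patch laws that agree only approximately. Its exponent has order $1/K$, which is also optimal.
\item For a well-specified model and stationary bounded data with summable maximal correlations, we deduce a polynomial long-horizon error bound for the minimizer of a patched Kernel Score. It concerns the blurred law, or the law itself when the outputs take finitely many values. It needs no identifiability and no bound on the number of weights.
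\item For convolutional generators with a fixed receptive field, the worst per-site error left by patches of side $R$ has order $1/R$ in every dimension. On a line, with shared weights and a fixed finite output alphabet, we show that it drops to $R^{-\Theta(R)}$.
\end{itemize}

Section~\ref{sec:background} recalls patched SRs and defines the class of processes. Section~\ref{sec:main} states the results, Sec.~\ref{sec:related} compares them with earlier work and Sec.~\ref{sec:examples} gives examples. Limitations are discussed in Sec.~\ref{sec:conclusions}. All proofs are in Appendix~\ref{app:proofs}.

\textit{Notation:} We write $Y_{i:j}=(Y_i,\dots,Y_j)$, and $P_{1:L}$ for the law of $Y_{1:L}$ under $P$. We set
\[
\TV_L(P,Q)=\sup_B|P_{1:L}(B)-Q_{1:L}(B)|,
\]
which lies in $[0,1]$ and is non-decreasing in $L$. All spaces are standard Borel and all maps are measurable. The numbers $K$, $R$ and $L$ are positive integers.

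\section{Background}\label{sec:background}

\subsection{Patched scoring rules}

An SR assigns a loss $S(P,y)$ to a forecast $P$ when $y$ occurs. It is \emph{proper} if $P=Q$ minimizes $\E_{Y\sim Q}S(P,Y)$, and \emph{strictly proper} if there is no other minimizer \citep{gneiting}. We will use the Kernel Score with a Gaussian kernel of bandwidth $\gamma$,
\[
S_\gamma(P,y)=\E\,\kappa(V,V')-2\E\,\kappa(V,y),\qquad \kappa(v,y)=e^{-\|v-y\|^2/(2\gamma^2)},
\]
where $V,V'$ are independent draws from $P$. It is strictly proper, and its expected excess loss is the squared Maximum Mean Discrepancy $\MMD(P,Q)^2$.

For a stationary generator $P$ and a record $y_{1:n+R-1}$, the patched SR with patch length $R$ is
\begin{equation}\label{eq:patched}
\frac1n\sum_{t=1}^nS\big(P_{1:R},\,y_{t:t+R-1}\big).
\end{equation}
Suppose that $S$ is strictly proper and that the data have a stationary law $Q$. Then $P$ minimizes the expectation of \eqref{eq:patched} exactly when $\TV_R(P,Q)=0$. Our question is therefore how large $\TV_L$ can be when $\TV_R$ is zero or small.

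\subsection{Generators with a noisy latent state}

\begin{definition}\label{def:class}
The law of a sequence $(Y_t)_{t\ge1}$ in a space $\Y$ belongs to $\HK$ if $Y_t=f(X_t)$, where $(X_t)_{t\ge0}$ is a time-homogeneous Markov chain on a space $\X$, and some measure $\nu$ with $\nu(\X)\le K$ satisfies
\[
\Pr(X_{t+1}\in B\mid X_t=x)\le\nu(B)\qquad\text{for all }x\text{ and }B.
\]
The space $\X$, the map $f$ and the law of $X_0$ are arbitrary.
\end{definition}

The least possible mass of $\nu$ is known as the max-Doeblin coefficient of the kernel \citep{makur}. It measures how many states can be told apart after one step. Random outputs cost nothing: appending i.i.d.\ noise to the state multiplies $\nu$ by a probability measure and leaves $K$ unchanged.

The main example is a recurrent generator
\begin{equation}\label{eq:rnn}
X_{t+1}=F(X_t,Z_t)+\sigma\xi_t,\qquad Y_t=f(X_t,Z_t'),
\end{equation}
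where $F$ takes values in $[0,1]^q$, the sequences $Z,Z',\xi$ are independent and each i.i.d., and $\xi_t$ is standard Gaussian. Let $\nu$ have as its density the supremum of the $N(x,\sigma^2I)$ densities over $x\in[0,1]^q$. This gives
\begin{equation}\label{eq:K}
K=\Big\lceil\big(1+1/(\sigma\sqrt{2\pi})\big)^q\Big\rceil,
\end{equation}
whatever the depth, width or regularity of $F$ and $f$. The same equations describe a noisy dynamical system of which only some coordinates are observed.

Every chain with $K$ states satisfies Definition~\ref{def:class}. The class thus includes reducible chains, periodic chains and chains that mix arbitrarily slowly.

\section{Long horizons from short patches}\label{sec:main}

We first determine the required patch length (Sec.~\ref{sec:length}). We then apply the result to training (Sec.~\ref{sec:training}) and to convolutional generators (Sec.~\ref{sec:conv}).

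\subsection{The required patch length}\label{sec:length}

Our main result is proved in Appendix~\ref{app:upper}. It does not require stationarity, and the two processes may have different state spaces.

\begin{theorem}\label{th:upper}
Let $P,Q\in\HK$, let $R\ge512K$ and put $m=\lfloor R/(512K)\rfloor$. If $\TV_R(P,Q)\le R^{-R}$, and in particular if the patch laws are equal, then
\[
\TV_L(P,Q)\le 24\,K\,L\,m^{-m/2}\qquad\text{for every }L.
\]
\end{theorem}

The idea is as follows. We treat $P-Q$ as one signed density on the union of the two state spaces, and sort directions in $L^2$ into levels by how visible they are in the next few outputs. The hypothesis says that the initial density is almost invisible. One step of the dynamics can raise visibility by essentially one level at most. The transition operator has squared Hilbert--Schmidt norm at most $2K$, so among $100Km$ levels there is a run of $2m$ on which it is a strong contraction. Mass cannot accumulate in that run, and very little crosses it. Elsewhere we use only that a Markov kernel contracts $L^1$, which is why slow modes do no harm.

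The next result, proved in Appendix~\ref{app:lower}, shows that little more is true.

\begin{theorem}\label{th:lower}
Let $K\ge12$ and $k=\lfloor(K-8)/4\rfloor$, so that $k\ge K/16$. There is an absolute constant $C_0$ such that stationary laws $P,Q\in\HK$ with outputs in $\{-1,0,1\}$ exist in each of the following cases.
\begin{enumerate}
\item[(a)] Given an integer $\rho\ge1$: $\TV_{k\rho}(P,Q)=0$, and $\TV_L(P,Q)\ge1/2$ for all $L\ge C_0k\rho^{\rho+1}$.
\item[(b)] Given $\theta\in(0,1)$: $\TV_R(P,Q)\le R(R\theta)^k$ for all $R$, and $\TV_L(P,Q)\ge1/2$ for all $L\ge C_0k/\theta$.
\end{enumerate}
\end{theorem}

By (a), no patched SR is strictly proper on $\HK$ when $K\ge12$. Together, the two theorems measure this failure. Let $R^\star(K,L)$ be the least $R$ such that, for every output space and all stationary $P,Q\in\HK$, the equality $\TV_R(P,Q)=0$ implies $\TV_L(P,Q)\le1/4$.

\begin{corollary}\label{cor:length}
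There are absolute constants $c,C>0$ such that, for $K\ge12$ and $L\ge K^2$,
\[
c\,K\frac{\log L}{\log\log L}\le R^\star(K,L)\le C\,K\frac{\log L}{\log\log L}.
\]
\end{corollary}

\begin{corollary}\label{cor:holder}
Let $\alpha=1/(8192K)$. There is a constant $C_K$, depending only on $K$, such that for all $P,Q\in\HK$ and all $R,L$,
\begin{equation}\label{eq:holder}
\TV_L(P,Q)\le C_K\,L\,\big(\TV_R(P,Q)+R^{-R}\big)^{\alpha}.
\end{equation}
For $K\ge12$, no such inequality holds with an exponent $\alpha>16/K$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

These statements also apply to conditional forecasts. By coupling one step at a time, $\TV_R$ is at most the sum over $0\le j<R$ of the expected total variation error of the one-step forecast given $Y_{1:j}$. In the other direction, the expected error of the forecast of $Y_{t+1:L}$ given $Y_{1:t}$ is at most $2\TV_L$. So, within $\HK$, one-step accuracy from short observation windows controls many-step accuracy from long ones.

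\subsection{Minimizing the patched Kernel Score}\label{sec:training}

Let $\Y\subseteq[0,1]^d$. Write $\widetilde P$ for the \emph{blurred} law, obtained from $P$ by adding independent $N(0,\gamma^2I/2)$ noise to each output. For a stationary data process, let $\varrho(j)$ be the supremum over $t$ of the maximal correlation between $Y_{1:t}$ and $(Y_{t+j},Y_{t+j+1},\dots)$, and put $\tau=1+\sum_{j\ge1}\varrho(j)$.

\begin{theorem}\label{th:training}
Let $\mathcal P\subseteq\HK$ be any set of stationary laws on $\Y^{\mathbb N}$. Suppose that the data have law $P^\star\in\mathcal P$ with $\tau<\infty$. Let $R$ be the least positive integer with $R^R\ge n$. Let the estimator $\widehat P$ minimize \eqref{eq:patched} over $\mathcal P$, with $S=S_\gamma$, to within $1/n$. Then
\[
\E\sup_{L\ge1}\frac1L\,\TV_L\big(\widetilde{\widehat P},\widetilde{P^\star}\big)\le C\Big(\frac{\tau^2}{n}\Big)^{c/K},
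\]
where $c>0$ is absolute and $C$ depends only on $K,d,\gamma$. If $\Y$ is finite, the bound holds without blurring, and $C$ also depends on $\Y$. If the $n$ patches are independent, the bounds hold with $1$ in place of $\tau$.

Conversely, let $K\ge12$, let $k,C_0$ be as in Theorem~\ref{th:lower}, and let $R$ be arbitrary. For every estimator $\widehat P$ based on $n$ independent patches of length $R$, and every $L\ge C_0kR(2nR)^{1/k}$, some stationary three-valued $P^\star\in\HK$ has $\E\,\TV_L(\widehat P,P^\star)\ge1/8$.
\end{theorem}

The proof is in Appendix~\ref{app:training}. The patch length in the first part is about $\log n/\log\log n$. The dependence coefficient $\tau$ is used only to estimate the patch law from a single record, and nothing is assumed about the mixing of the other members of $\mathcal P$. With independent patches of this length and three output values, the best horizon attainable over the class is thus $n^{\Theta(1/K)}$.

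\subsection{Convolutional generators}\label{sec:conv}

A \emph{convolutional generator of range $r$} on $\mathbb Z^D$ has outputs $Y_v=F_v\big((Z_{v+u})_{u\in\{0,\dots,r\}^D}\big)$, where $r\ge1$ and the latent variables $Z_v$ are i.i.d.\ in any space. It has \emph{shared weights} if $F_v$ does not depend on $v$. A network that is conditioned on a spatially varying input does not have shared weights in this sense, since the input makes $F_v$ depend on $v$.

We compare whole fields in Ornstein's per-site distance \citep{ornstein},
\[
\bar d(P,Q)=\limsup_{L\to\infty}\ \inf\ L^{-D}\sum_{v\in\{1,\dots,L\}^D}\Pr(Y_v\ne Y_v'),
\]
where the infimum is over couplings. The following baseline uses standard blocking and parity arguments.

\begin{proposition}\label{prop:block}
Suppose that two convolutional generators of range $r$ are within total variation $\delta$ on every cube of side $R$. Then $\bar d\le\delta+Dr/(R+r)$. For every $D$ and $R$, there are binary generators of range $1$ with $\delta=0$ and $\bar d\ge1/(2R+2)$.
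\end{proposition}

On a line, sharing the weights changes the answer completely.

\begin{theorem}\label{th:conv}
Consider generators on $\mathbb Z$ with range $r$, shared weights and outputs in a finite set $\Y$. Put $K=|\Y|^r$.
\begin{enumerate}
\item[(a)] If two of them have the same law on patches of length $R$, and $m=\lfloor R/(512rK)\rfloor\ge1$, then $\bar d\le10\sqrt K\,m^{-m/4}$.
\item[(b)] For $|\Y|=2$, $r=1$ and every $R$, two of them have the same law on patches of length $R$ and satisfy $\bar d\ge\frac12(R+1)^{-(R+3)}$.
\item[(c)] Let $\Y\subseteq[0,1]^d$, and apply the estimator of Theorem~\ref{th:training} to the sequence of consecutive blocks of $r$ outputs, over any set of these generators that contains the truth. Then $\E\,\bar d(\widehat P,P^\star)\le Cn^{-c/K}$, where $c>0$ is absolute and $C$ depends only on $\Y,r,\gamma$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:conv}. Neither restricts the number of latent channels or the map applied inside the receptive field.

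\section{Related works}\label{sec:related}

Patched SRs are due to \citet{pacchiardi} and parallel the patch critic of \citet{isola}. \citet{lang} compare scale-aware scores empirically in weather models, and \citet{issa} train latent dynamical generators with kernel scores on paths. The consistency theorem of \citet{pacchiardi} concerns parameters and forecasts at a single lead time, under mixing and uniqueness assumptions. Recent rates for scoring rule estimation \citep{chenguo,kunkel} concern the conditional law that is scored. Our question is about the part of the law that is never scored. \citet{xi} studies when local diffusion models keep accurate patch marginals as the system grows, whereas we pass from patch marginals to the joint law.

The closest results concern functions of finite Markov chains. Finitely many marginals determine such a process \citep{blackwell}, and windows of length $2K-1$ suffice for two chains with $K$ states \citep{gilbert,paz}. \citet{chenma} study exact bounds of this kind as guarantees of length generalization. Theorem~\ref{th:upper} replaces the number of states by a quantity that stays finite for a continuous state, and it tolerates errors. Theorem~\ref{th:lower} shows that dependence on the horizon then becomes unavoidable.

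Quantitative results for hidden Markov models use conditions on singular values \citep{hsu} or on observability \citep{golowich}. On general state spaces, identification is known under structural assumptions such as additive observation noise \citep{gassiat}. We impose no condition on the output map, and we do not try to recover the hidden chain. \citet{maassorponen} showed that noisy analog networks recognize only regular languages, and \citet{maasssontag} derived fading memory from a \emph{lower} bound on the transition density. We use only an upper bound.

Without mixing or observability, \citet{sharan} showed that a window of $I/\varepsilon$ observations predicts with average Kullback--Leibler error $\varepsilon$, where $I$ bounds the mutual information between past and future. Accuracy over $L$ steps requires $\varepsilon$ of order $1/L$, so that bound asks for a window linear in $L$. Their predictor remembers only the window. Our generator keeps a latent state and is merely scored on windows, and this allows windows that are sublogarithmic in $L$.

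Our proof borrows two ideas. The quadratic form that measures visibility is a discounted observability Gramian, as in linear model reduction \citep{moore}. The factor $m^{-m/2}$ has the same source as the superlinear convergence of Krylov methods for compact operators \citep{moret}. The new step is to find a spectral band of the Gramian that acts as a barrier, and to bound the mass crossing it summed over all output sequences. The estimate for minimum MMD estimators in Theorem~\ref{th:training} follows \citet{briol} and \citet{cherief}.

\section{Examples}\label{sec:examples}

\subsection{Systems with persistent regimes}

Consider \eqref{eq:rnn} with $q$ fixed and $\sigma\to0$. If $F$ has two attracting regions, transitions between them can take a time $L=\exp(a/\sigma^2)$ for a constant $a>0$. Patches that cover the mixing time would then be exponentially long. By \eqref{eq:K} and Theorem~\ref{th:upper}, patches of length $O(\sigma^{-q-2})$ already determine the law up to time $L$ to any fixed accuracy. This includes the statistics of the regime changes as they appear in the outputs, even if no short stretch of output reveals the regime.

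This is a statement about identification. Theorem~\ref{th:training} shows that, in the worst case over $\HK$, turning it into an estimate from short patches takes $L^{\Theta(K)}$ of them.

\subsection{Finite hidden Markov models}

A hidden Markov model with $K$ states and arbitrary emission laws lies in $\HK$. So \eqref{eq:holder} holds uniformly over all pairs of such models, including those with singular transition matrices or nearly equal emission laws. The examples in Theorem~\ref{th:lower}(b) have at most $K$ states. The order $1/K$ of the exponent is therefore optimal in this classical setting too.

\section{Conclusions}\label{sec:conclusions}

For processes driven by a noisy latent state, a patched SR is not strictly proper, but the horizon over which it fixes the law grows superexponentially with the patch length. We determined the required length and the stability exponent up to absolute constants. Short patches lose very little in identification, and their cost is in statistical precision.

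The results have several limitations. Both the data and the generator must lie in $\HK$, and a noiseless delay line of real values is in general not dominated as Definition~\ref{def:class} requires. The number $K$ grows exponentially with the latent dimension in \eqref{eq:K}, and we have not optimized the numerical constants. Theorem~\ref{th:training} assumes a well-specified model and does not address how to find the minimizer. We report no experiments. Finally, we do not know whether shared weights and a fixed finite alphabet improve on the $1/R$ bound of Proposition~\ref{prop:block} in two or more dimensions.

\appendix

\section{Proofs of theoretical results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Put $N=2K$ and $\omega=m^{m/2}$. We may assume $12NL\le\omega$, since otherwise the claimed bound exceeds $1$.

We may also assume that $\Y$ is finite. Indeed, finite unions of rectangles generate the product $\sigma$-algebra, so $\TV_L$ is the supremum of its values after quantizing $\Y$ by finite partitions. Quantizing preserves $\HK$ and does not increase $\TV_R$.

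\subsubsection{Operator representation}

Let $\X$ be the disjoint union of the two state spaces, and let $\nu$ be the sum of the two dominating measures, so that $\nu(\X)\le N$. The combined kernel has a density $p(s,s')\in[0,1]$ with respect to $\nu$. All integrals and norms below refer to $\nu$. Define
\[
(Ax)(s')=\int x(s)\,p(s,s')\,\nu(ds).
\]
Then $\|Ax\|_1\le\|x\|_1$ and $\|Ax\|_\infty\le\|x\|_1$. Consequently
\begin{equation}\label{eq:A}
\|Ax\|_2\le\|x\|_1,\qquad\text{and also}\qquad \|A\|_{\HS}^2=\iint p^2\le\iint p\le N.
\end{equation}

For $a\in\Y$, let $E_a$ be multiplication by the indicator of $f^{-1}(a)$, and let $\nu_a=\nu(f^{-1}(a))$. Letters with $\nu_a=0$ almost surely never occur, and we discard them. For a word $w=a_1\cdots a_\ell$, put
\[
M_w=E_{a_\ell}A\cdots E_{a_2}AE_{a_1},\qquad \nu_w=\nu_{a_1}\cdots\nu_{a_\ell}.
\]
Let $u$ be the density of $X_1$ in the first chain minus its density in the second. Then $|u|\le1$, $\|u\|_1=2$ and $\int M_wu=P_{1:\ell}(w)-Q_{1:\ell}(w)$.

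We have $\|E_bAx\|_1\le\nu_b\|x\|_1$ and $\sum_b\|E_bAx\|_1\le\|x\|_1$. Iterating these gives
\begin{equation}\label{eq:words}
\frac{|\int M_wx|}{\nu_w}\le\frac{\|E_{a_1}x\|_1}{\nu_{a_1}},\qquad
\sum_{|w|=\ell,\ a_1=a}\Big|\int M_wx\Big|\le\|E_ax\|_1.
\end{equation}

\subsubsection{The Gramian}

For $x\in L^2$, define
\[
\Gamma(x)=\sum_{\ell\ge1}R^{-(\ell-1)}\sum_{|w|=\ell}\frac{(\int M_wx)^2}{\nu_w}.
\]
By \eqref{eq:words} and Cauchy--Schwarz, each inner sum is at most $\sum_a\|E_ax\|_1^2/\nu_a\le\|x\|_2^2$. So $\Gamma(x)=\langle x,Gx\rangle$ for a bounded positive operator $G$. Each functional $x\mapsto\int M_wx$ depends only on $E_{a_1}x$. Hence $G$ and its spectral projections commute with every $E_a$.

For $x=u$, the right side of the first inequality in \eqref{eq:words} is at most $1$. The inner sum is then at most $2\TV_\ell$. Splitting the outer sum at $\ell=R$ gives
\begin{equation}\label{eq:init}
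\Gamma(u)\le\frac{2R}{R-1}\big(\TV_R+R^{-R}\big)\le9R^{-R}.
\end{equation}

If $x=E_ax$, only words that begin with $a$ contribute to $\Gamma(x)$. Removing that first letter gives the identity
\begin{equation}\label{eq:rec}
\nu_a\Gamma(x)=\Big(\int x\Big)^2+\frac1R\,\Gamma(Ax)\qquad\text{whenever }x=E_ax.
\end{equation}

\subsubsection{A spectral barrier}

Let $\Pi(I)$ be the spectral projection of $G^{1/2}$ on a set $I$. The intervals
\[
I_i=\big(3R^{-4m(i+1)},\,3R^{-4mi}\big],\qquad i=1,\dots,50K,
\]
are disjoint, so $\sum_i\|A\Pi(I_i)\|_{\HS}^2\le2K$ by \eqref{eq:A}. Fix $i$ with $\|A\Pi(I_i)\|_{\HS}\le1/5$. For $h=0,\dots,2m$, put $\lambda_h=3R^{-4m(i+1)+2h}$. Then $I_i=(\lambda_0,\lambda_{2m}]$ and
\begin{equation}\label{eq:lambda}
\lambda_0\ge3R^{-204Km},\qquad\lambda_{2m}\le3R^{-4m}.
\end{equation}
Split $L^2$ into levels by the projections
\[
\Pi_0=\Pi([0,\lambda_0]),\qquad
\Pi_h=\Pi((\lambda_{h-1},\lambda_h])\quad(1\le h\le2m),\qquad
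\Pi_{2m+1}=\Pi((\lambda_{2m},\infty)).
\]

For an operator $B$ on $L^2$, put $[B]=\big(\sum_a\|BE_a\|_{\mathrm{op}}^2\big)^{1/2}$, and note that $[B]\le\|B\|_{\HS}$. Let $b_{jh}=[\Pi_jA\Pi_h]$. By the choice of $i$,
\begin{equation}\label{eq:frob}
\sum_{h=1}^{2m}\ \sum_{j=0}^{2m+1}b_{jh}^2\le\frac1{25}.
\end{equation}

Jumps of two or more levels upward are small. Let $0\le h$ and $h+2\le j\le 2m+1$, and let $x$ be a unit vector in the range of $\Pi_hE_a$. Then \eqref{eq:rec} gives
\[
\lambda_{j-1}^2\|\Pi_jAx\|_2^2\le\Gamma(Ax)\le R\nu_a\Gamma(x)\le R\nu_a\lambda_h^2.
\]
Taking the supremum over $x$, summing over $a$ and using $N\le R$, we obtain
\begin{equation}\label{eq:jump}
b_{jh}\le R\cdot R^{-2(j-h-1)}\qquad(j\ge h+2).
\end{equation}

By \eqref{eq:frob}, at least $m$ indices $h\in\{1,\dots,2m\}$ have $b_{h+1,h}\le1/(5\sqrt m)$. Select exactly $m$ of them. Define weights by $\omega_0=\omega_1=1$ and, for $1\le h\le 2m$, by $\omega_{h+1}=\sqrt m\,\omega_h$ if $h$ is selected and $\omega_{h+1}=\omega_h$ otherwise. Thus $\omega_{2m+1}=\omega$.

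Put $\tilde b_{jh}=b_{jh}\omega_j/\omega_h$. We bound the operator norm of the matrix $(\tilde b_{jh})$, with $1\le j\le2m+1$ and $1\le h\le2m$, by splitting it into three parts.
\begin{itemize}
\item The entries with $j\le h$ are at most $b_{jh}$. By \eqref{eq:frob}, this part has norm at most $1/5$.
\item The entries with $j=h+1$ are each at most $1/5$ and lie on one diagonal. This part has norm at most $1/5$.
\item By \eqref{eq:jump}, the entries on the diagonal $j=h+e$, for $e\ge2$, are at most $m^{e/2}R^{3-2e}$. These bounds sum over $e$ to at most $2m/R\le1/10$.
\end{itemize}
The last estimate also applies to $h=0$, and $\tilde b_{10}\le\|A\|_{\HS}\le\sqrt N$. Hence
\begin{equation}\label{eq:matrix}
\big\|(\tilde b_{jh})_{j\ge1,\,1\le h\le2m}\big\|_{\mathrm{op}}\le\frac12,\qquad
\Big(\sum_{j\ge1}\tilde b_{j0}^2\Big)^{1/2}\le2\sqrt N.
\end{equation}

\subsubsection{Norms for sums over words}

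A \emph{family} of length $t$ is a collection $\mathbf x=(x_w)_{|w|=t}$ in $L^2$ such that $x_w=E_ax_w$ whenever $w$ ends in $a$. Define two norms,
\[
|\mathbf x|_1=\sum_w\|x_w\|_1,\qquad
|\mathbf x|_*=\Big(\sum_a\Big(\sum_{w\text{ ends in }a}\|x_w\|_2\Big)^2\Big)^{1/2}.
\]
Spectral projections of $G$ act on families componentwise, because they commute with the $E_a$. They do not increase $|\cdot|_*$. For an operator $B$, define the family $B\diamond\mathbf x$ of length $t+1$ by $(B\diamond\mathbf x)_{wb}=E_bBx_w$. We claim that
\begin{equation}\label{eq:norms}
|\mathbf x|_1\le\sqrt N\,|\mathbf x|_*,\qquad
|A\diamond\mathbf x|_1\le|\mathbf x|_1,\qquad
|A\diamond\mathbf x|_*\le|\mathbf x|_1,\qquad
|B\diamond\mathbf x|_*\le[B]\,|\mathbf x|_*.
\end{equation}
The first inequality follows from $\|x_w\|_1\le\sqrt{\nu_a}\|x_w\|_2$ for $w$ ending in $a$, and Cauchy--Schwarz. The second is the $L^1$ contraction of $A$. For the other two, the triangle inequality in $\ell^2(\Y)$ gives
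\[
|B\diamond\mathbf x|_*\le\sum_w\Big(\sum_b\|E_bBx_w\|_2^2\Big)^{1/2}=\sum_w\|Bx_w\|_2.
\]
The third now follows from \eqref{eq:A}. The fourth follows from $\|Bx_w\|_2\le\|BE_a\|_{\mathrm{op}}\|x_w\|_2$ and Cauchy--Schwarz.

\subsubsection{The mass that crosses the barrier}

Let $\mathbf x^t=(M_wu)_{|w|=t}$. Then $\mathbf x^{t+1}=A\diamond\mathbf x^t$ and $|\mathbf x^t|_1\le2$. We compare this evolution with one in which everything that reaches the top level is removed:
\[
\mathbf z^1=\mathbf x^1,\qquad
\mathbf e^t=\Pi_{2m+1}\mathbf z^t,\qquad
\mathbf y^t=\mathbf z^t-\mathbf e^t,\qquad
\mathbf z^{t+1}=A\diamond\mathbf y^t.
\]
We have $\mathbf x^1-\mathbf y^1=\mathbf e^1$ and $\mathbf x^{t+1}-\mathbf y^{t+1}=A\diamond(\mathbf x^t-\mathbf y^t)+\mathbf e^{t+1}$. So $|\mathbf x^t-\mathbf y^t|_1\le\sum_{s\le t}|\mathbf e^s|_1$.

Let $v_t$ be the Euclidean norm of the vector $(\omega_h|\Pi_h\mathbf z^t|_*)_{h=1}^{2m+1}$. Then $|\mathbf e^t|_1\le\sqrt N\,v_t/\omega$. Moreover,
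\[
\Pi_j\mathbf z^{t+1}=\sum_{h=0}^{2m}(\Pi_jA\Pi_h)\diamond(\Pi_h\mathbf z^t),
\]
so \eqref{eq:matrix} and \eqref{eq:norms} give
\begin{equation}\label{eq:v}
v_{t+1}\le\tfrac12v_t+2\sqrt N\,|\mathbf z^t|_*.
\end{equation}

We show by induction that $|\mathbf z^t|_*\le3$ and $v_t\le12\sqrt N$ for all $t\le L$. For $t=1$, we have $|\mathbf z^1|_*=\|u\|_2\le\sqrt2$. By \eqref{eq:init}, \eqref{eq:lambda} and $\omega\le R^m$,
\[
v_1\le\omega\|u-\Pi_0u\|_2\le\omega\,\Gamma(u)^{1/2}/\lambda_0\le R^{m+204Km-R/2}\le1.
\]
If both bounds hold up to time $t\le L$, then
\begin{equation}\label{eq:leak}
|\mathbf x^t-\mathbf y^t|_1\le12Nt/\omega\le1.
\end{equation}
Hence $|\mathbf z^{t+1}|_*\le|\mathbf y^t|_1\le3$, and \eqref{eq:v} gives $v_{t+1}\le12\sqrt N$. This completes the induction.

Finally, $\mathbf y^L$ has no component in the top level. If $w$ ends in $a$, then \eqref{eq:rec} gives $|\int y_w^L|\le\sqrt{\nu_a}\,\lambda_{2m}\|y_w^L\|_2$. By Cauchy--Schwarz and \eqref{eq:lambda},
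\[
\sum_w\Big|\int y^L_w\Big|\le\sqrt N\,\lambda_{2m}\,|\mathbf y^L|_*\le9\sqrt N\,R^{-4m}\le9N/\omega.
\]
Together with \eqref{eq:leak}, this yields
\[
2\,\TV_L(P,Q)=\sum_w\Big|\int x_w^L\Big|\le\frac{12NL+9N}{\omega}\le\frac{42KL}{\omega}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

The construction has a slow branch, whose effect on short windows is tiny, and a leaky delay line, which cancels that effect exactly.

\paragraph{The chains.}
In case (a), put $\theta=\rho^{-(\rho+1)}/\mathrm e$. In case (b), put $\rho=1$. Define a Markov kernel $J$ on the states $\ast,\ e_0,\dots,e_k,\ d_1,\dots,d_{k\rho},\ \dagger$ as follows.
\begin{itemize}
\item From $\ast$, go to $e_0$ or $d_1$ with probability $1/2$ each.
\item From $e_i$ with $i<k$, go to $e_{i+1}$ with probability $\theta$, and otherwise stay.
\item From $d_i$ with $i<k\rho$, go to $d_{i+1}$ with probability $1/\rho$, and otherwise to $\dagger$. From $d_{k\rho}$, go to $\dagger$.
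\item The states $e_k$ and $\dagger$ are absorbing.
\end{itemize}
For $\ell\ge1$, let $a_\ell=\Pr(\mathrm{Bin}(\ell-1,\theta)\ge k)$, and let $a_0=0$. Define $g(e_k)=1$. In case (a) only, define $g(d_\ell)=-a_\ell\rho^{\ell-1}$. Put $g=0$ at all other states. Then $|g|\le1$, because in case (a), for $\ell\le k\rho$,
\[
a_\ell\le\binom{k\rho}{k}\theta^k\le(\mathrm e\rho\theta)^k=\rho^{-k\rho}.
\]
Let $\beta(\ell)$ be the mean of $g$ after $\ell$ steps of $J$ from $\ast$. In case (a), $\beta(\ell)=0$ for $\ell\le k\rho$ and $\beta(\ell)=a_\ell/2$ for larger $\ell$. In case (b), $\beta(\ell)=a_\ell/2$ for all $\ell$.

Put $\ell_0=\lceil2k/\theta\rceil+1$, which exceeds $k\rho$. The hidden state is a pair $(s,j)$, where $s\in\{-1,1\}$ and $j$ is a state of $J$. With probability $1-1/\ell_0$, the sign $s$ is kept and $j$ moves by $J$. With probability $1/\ell_0$, the chain \emph{resets} to $(s',\ast)$. The new sign $s'$ has conditional mean $s\,g(j)$ under $P$ and $-s\,g(j)$ under $Q$. The output is $s$ if $j=\ast$, and $0$ otherwise. Both kernels commute with flipping the sign, so we can start each chain from a stationary law that is invariant under the flip.

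Let $\nu$ give each state the largest probability of entering it in one step. This is at most $1/\rho$ when $j\in\{d_2,\dots,d_{k\rho}\}$, and at most $1$ for the other $k+4$ values of $j$. The total mass is at most $2(2k+4)\le K$, so $P,Q\in\HK$.

\paragraph{The output law.}
Under both laws, the reset times form a Bernoulli process of rate $1/\ell_0$. Given the reset times in a window, the products of consecutive non-zero outputs are independent. Across a gap of $\ell$ zeros, the product has mean $\beta(\ell)$ under $P$ and $-\beta(\ell)$ under $Q$. By the flip symmetry, the first non-zero output in the window is a fair sign, independent of the reset times and of these products.

In case (a), it follows that $\TV_{k\rho}(P,Q)=0$. In case (b), a window of length $R$ has fewer than $R$ gaps, each with $\beta(\ell)\le(R\theta)^k$. So $\TV_R(P,Q)\le R(R\theta)^k$.

\paragraph{Long windows.}
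For $\ell\ge\ell_0$, the binomial mean $\mu=(\ell-1)\theta$ is at least $2k$. Chebyshev's inequality gives $1-a_\ell\le\mu/(\mu/2+1)^2\le1/2$, so $\beta(\ell)\ge1/4$.

Cut time into blocks of length $3\ell_0$. With probability at least $(1-1/\mathrm e)^2/4\ge1/11$, a block has resets in its first and last thirds and none in its middle third. On that event, record the product of the two signs at the ends of the gap covering the middle third. Otherwise record $0$. The recorded values are independent and bounded by $1$ in absolute value. Their mean is at least $1/44$ under $P$ and at most $-1/44$ under $Q$.

With $4\cdot44^2$ blocks, Chebyshev's inequality shows that their sum is positive with probability at least $3/4$ under $P$ and at most $1/4$ under $Q$. Since $\ell_0\le4k/\theta$, we get $\TV_L\ge1/2$ for $L\ge48\cdot44^2\,k/\theta$. Both cases follow with $C_0=48\cdot44^2\,\mathrm e$. \qed

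\subsection{Proofs of Corollaries~\ref{cor:length} and~\ref{cor:holder}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:length}]
For the upper bound, let $m$ be the least integer with $m^{m/2}\ge96KL$, and apply Theorem~\ref{th:upper} with $R=512Km$. Since $K\le\sqrt L$, we have $m=O(\log L/\log\log L)$.

For the lower bound, suppose first that $\sqrt L\ge C_0$. Let $\rho\ge1$ be the largest integer with $C_0\rho^{\rho+1}\le\sqrt L$. Since $k\le\sqrt L$, Theorem~\ref{th:lower}(a) gives $R^\star>k\rho\ge K\rho/16$. Also $\rho$ is at least an absolute constant times $\log L/\log\log L$. If $\sqrt L<C_0$, then $K$ and $L$ are bounded, and $R^\star\ge1$ suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Let $\eta=\TV_R+R^{-R}$ and $R_0=(1024K)^2$. If $\eta>R_0^{-R_0}$, then \eqref{eq:holder} holds for large enough $C_K$, because $\TV_L\le1$.

Otherwise, let $R_1$ be the largest integer with $R_1^{-R_1}\ge\eta$. Then $R_0\le R_1\le R$ and $\TV_{R_1}\le R_1^{-R_1}$. By maximality, $\eta>(R_1+1)^{-(R_1+1)}\ge R_1^{-2R_1}$. The integer $m=\lfloor R_1/(512K)\rfloor$ satisfies $m\ge R_1/(1024K)\ge\sqrt{R_1}$. Therefore
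\[
m^{-m/2}\le R_1^{-R_1/(4096K)}\le\eta^{1/(8192K)},
\]
and Theorem~\ref{th:upper}, applied with $R_1$, gives \eqref{eq:holder}.

For optimality, use Theorem~\ref{th:lower}(b) with $R=\lceil k\log(1/\theta)\rceil$ and $L=\lceil C_0k/\theta\rceil$, and let $\theta\to0$. Then $\TV_R+R^{-R}\le\theta^{k-o(1)}$ while $\TV_L\ge1/2$. So \eqref{eq:holder} forces $\alpha\le1/k\le16/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:training}}\label{app:training}

\paragraph{Error on one patch.}
Let $P_n$ be the empirical law of the $n$ patches. The centred kernel features of the patches have second moment at most $1$. Expanding them in an orthonormal basis shows that their expected inner product at lag $i\ge R$ is at most $\varrho(i-R+1)$. Hence
\[
\E\,\MMD(P_n,P^\star_{1:R})^2\le\frac{2R-1+2(\tau-1)}{n}\le\frac{2R\tau}{n}.
\]
For independent patches, this holds with $\tau=1$. The objective \eqref{eq:patched} equals $\MMD(P_{1:R},P_n)^2$ plus a term that does not depend on $P$. By the triangle inequality, $\Delta=\MMD(\widehat P_{1:R},P^\star_{1:R})$ satisfies
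\[
\E\Delta\le2\sqrt{2R\tau/n}+n^{-1/2}\le4\sqrt{R\tau/n}.
\]

\paragraph{From MMD to total variation.}
Let $h$ be the difference of the two blurred densities on $\mathbb R^{dR}$. A Gaussian integral gives $\int h^2=(2\pi\gamma^2)^{-dR/2}\Delta^2$. Also $|h(z)|\le\prod_i\psi(z_i)$, where $\psi$ is the supremum of the $N(y,\gamma^2/2)$ densities over $y\in[0,1]$, and $\int\sqrt\psi<\infty$. H\"older's inequality gives
\[
\int|h|\le\Big(\int h^2\Big)^{1/3}\Big(\int|h|^{1/2}\Big)^{2/3}.
\]
So the blurred laws satisfy $\TV_R\le B^R\Delta^{2/3}$ for a constant $B$ that depends only on $d$ and $\gamma$.

If $\Y$ is finite, the kernel matrix on $\Y^R$ is the $R$-th Kronecker power of a positive definite matrix. Let $\lambda>0$ be the least eigenvalue of the latter. Then the unblurred laws satisfy $\TV_R\le(|\Y|/\lambda)^{R/2}\Delta$. Since $\Delta\le\sqrt2$, this is again at most $B^R\Delta^{2/3}$ for a suitable $B$.

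\paragraph{Extrapolation.}
Since $R=O(\log n/\log\log n)$ as $n\to\infty$, we have $B^RR^{1/3}\le C'n^{1/6}$ with $C'$ depending only on $B$. By Jensen's inequality,
\[
\E\,\TV_R+R^{-R}\le B^R(16R\tau/n)^{1/3}+1/n\le C''(\tau^2/n)^{1/6}.
\]
Blurring appends i.i.d.\ noise to the state, so it preserves $\HK$. Corollary~\ref{cor:holder} and Jensen's inequality now give the upper bound, with $c=1/(6\cdot8192)$.

\paragraph{Lower bound.}
Take $P,Q$ from Theorem~\ref{th:lower}(b) with $\theta=(2nR)^{-1/k}/R$. The laws of $n$ independent patches under $P$ and $Q$ are within total variation $nR(R\theta)^k=1/2$. For $L\ge C_0k/\theta$, every estimate has $\TV_L(\widehat P,P)+\TV_L(\widehat P,Q)\ge1/2$. The two risks therefore sum to at least $1/4$, and one of them is at least $1/8$. \qed

\subsection{Proofs of Proposition~\ref{prop:block} and Theorem~\ref{th:conv}}\label{app:conv}

\paragraph{Upper bound in Proposition~\ref{prop:block}.}
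Place cubes of side $R$ periodically, with period $R+r$ in each coordinate. Different cubes use disjoint latent variables, so they are independent under both generators. Couple the generators maximally on each cube, independently across cubes, and extend the coupling to the other sites by conditional laws. A site in a cube disagrees with probability at most $\delta$. The other sites have density $1-(R/(R+r))^D\le Dr/(R+r)$.

\paragraph{Theorem~\ref{th:conv}(a) and (c).}
Group the outputs and the latent variables into consecutive blocks of length $r$, denoted $\mathbf Y_j$ and $\mathbf Z_j$. Because the weights are shared, $\mathbf Y_j$ is a fixed function of $(\mathbf Z_j,\mathbf Z_{j+1})$. Thus $X_j=(\mathbf Y_j,\mathbf Z_{j+1})$ is a time-homogeneous Markov chain. Its kernel is dominated by the product of counting measure on $\Y^r$ and the law of $\mathbf Z_1$. The block sequence therefore lies in $\HK$.

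For two such sequences, put $\varepsilon=\sup_L\TV_L/L\le1$. The bound just proved, applied to patches of length $rL$, gives $\bar d\le L\varepsilon+1/(L+1)$ for every $L$. Taking $L=\lfloor\varepsilon^{-1/2}\rfloor$, or $L\to\infty$ if $\varepsilon=0$, yields $\bar d\le2\sqrt\varepsilon$.

In (a), Theorem~\ref{th:upper} with patch length $\lfloor R/r\rfloor$ gives $\varepsilon\le24Km^{-m/2}$, and the claim follows. In (c), the block sequence is $1$-dependent, so $\tau\le2$. The claim follows from Theorem~\ref{th:training} and Jensen's inequality.

\paragraph{Lower bounds.}
Put $H=R+1$. Let $Z_v=(c_v,\zeta_v,\zeta_v')$ have independent components, where $c_v$ is uniform modulo $H$ and $\zeta_v,\zeta'_v$ are fair signs. Put $\eta_v=1$ if $c_v=0$, and $\eta_v=\zeta_v$ otherwise. Define
\[
Y_v=\begin{cases}\eta_v\eta_{v+1}&\text{if }c_{v+1}\equiv c_v+1\pmod H,\\ \zeta_v'&\text{otherwise.}\end{cases}
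\]
Let $V$ be a finite non-empty set of sites, and condition on the labels $c_v$. The product $\prod_{v\in V}Y_v$ has mean zero if the second case applies at some $v\in V$. Otherwise it equals the product of $\eta_i\eta_{j+1}$ over the maximal runs $\{i,\dots,j\}$ of $V$, and all these indices are distinct. Its mean is then zero unless $c_i=c_{j+1}=0$ for every run, which forces each run length to be a multiple of $H$. So any $R$ outputs are independent fair signs.

For $V=\{1,\dots,H\}$, the mean equals $\Pr(c_1=0,c_2=1,\dots,c_{H+1}=0)=H^{-(H+1)}$. Any coupling with an i.i.d.\ sequence of fair signs must therefore disagree on each block of $H$ sites with probability at least $\frac12H^{-(H+1)}$. This gives $\bar d\ge\frac12H^{-(H+2)}$, which is Theorem~\ref{th:conv}(b).

Without shared weights, take the deterministic labels $c_v=v-1\bmod H$. Any $R$ outputs are still independent fair signs, but the product over each block $\{jH+1,\dots,jH+H\}$ now equals $1$. Hence $\bar d\ge1/(2H)$. Independent copies along parallel lines give the same bound on $\mathbb Z^D$, which completes the proof of Proposition~\ref{prop:block}. \qed

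\end{document}
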